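\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}
\usepackage[round]{natbib}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}

\title{An Output-Linear Dichotomic Search Algorithm for\\ Multi-Objective Binary Programmes with Gaussian Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dichotomic search computes the nondominated extreme points of a multi-objective programme by solving weighted sum problems. With $p$ objectives and $m$ such points, it may have to solve $\Omega(m^{\lfloor p/2\rfloor})$ problems, although only a few per point are observed on random instances. We prove that this linear behaviour holds for every binary feasible set and every fixed $p$ when the objectives are centred Gaussian: the expected number of weighted sum problems is at most a constant times the expected number of nondominated extreme points. The constant depends only on $p$. In geometric terms, all expected face numbers of a random $p$-dimensional projection of a 0/1-polytope have the same order. We also give an algorithm without a global convex hull whose total expected work is linear in the expected output. Finally, we identify the order of the expected output with a moment of a single-objective sensitivity parameter. In particular, its minimum over feasible sets with $2^{\varepsilon n}$ solutions in $n$ variables is $\Theta(n^{(p-1)/2})$.
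\end{abstract}

\section{Introduction}\label{intro}

Weighted sums are the most direct way to apply a fast single-objective solver to a problem with several objectives. They give access to the nondominated extreme points, which are the starting point of two phase methods and provide bound sets for branch and bound algorithms. \citet{PKL} compute these points in any dimension by generalizing the bi-objective dichotomic scheme of \citet{cohon78} and \citet{aneja79}. Their experiments show a regularity that worst-case theory does not explain. With four objectives, the number of weighted sum problems can be quadratic in the number of points. On their random instances, however, it stays below seven per point while the average number of points grows from about 15 to about 8600. The running time grows much faster, because the convex hull becomes expensive.

The goal of this paper is to prove a linear bound of this kind for all combinatorial problems at once, and to obtain an algorithm whose running time is linear as well.

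A multi-objective binary programme is written as
$$\min\{(z_1(x),\ldots,z_p(x))=Cx : x\in X\},$$
where $p\geq 2$, $C=(c^k_i)\in\mR^{p\times n}$, and $X\subseteq\{0,1\}^n$ is an arbitrary set with at least two elements. The outcome set is $Y=\{Cx:x\in X\}$. The \emph{nondominated extreme points} are the vertices of the polyhedron $\conv Y+\mR^p_\geqq$, where $\mR^p_\geqq$ is the nonnegative orthant, and their set is denoted by $Y_{SN1}$. We access $X$ through a solver that returns some optimal solution of the weighted sum problem $\min\{\lambda^TCx:x\in X\}$ for a given nonzero $\lambda\in\mR^p_\geqq$. Arithmetic operations on real numbers have unit cost.

The number $p$ is fixed, and we put $d=p-1$. We write $a\lesssim b$ if $a\leq cb$ for a constant $c$ that depends only on $p$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{Def}\label{def:gauss}
An instance is \emph{Gaussian} if the coefficients $c^k_i$ are independent normal variables with means $\mu^k_i$ and variances $\sigma_i^2>0$, and if for each $k$ the sum $\sum_i\mu_i^kx_i$ has the same value for all $x\in X$. For given $X$ and $\sigma_1,\ldots,\sigma_n$, we denote by $N_q$ the expectation of $|Y_{SN1}|$ in a Gaussian instance with $q$ objectives.
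\end{Def}

The means only translate $Y$, so $N_q$ does not depend on them. Zero means are allowed for every $X$. If all feasible solutions have the same cardinality, as in assignment, spanning tree and travelling salesman problems, then the coefficients of each objective may have an arbitrary common mean.

Methods that compute $Y_{SN1}$ for $p>2$ have been given by \citet{PGE}, \citet{OK}, \citet{BM} and \citet{PKL}; see \citet{survey} for a review that includes the parametric literature. The methods of \citet{BM} and \citet{PKL} are output polynomial when the solver is polynomial, but the degree of the polynomial grows with $p$. For Gaussian instances we prove the following results, with constants that do not depend on $n$, $X$ or the variances.

\begin{itemize}
\item A new algorithm computes $Y_{SN1}$ exactly, with $O(N_p)$ weighted sum problems and $O(nN_p)$ further operations in expectation. It stores only a constant number of solutions (Theorem~\ref{thm:alg}). This is optimal for each individual feasible set, since every point requires a call to the solver and every solution has $n$ components.
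\item The polyhedron $\conv Y+\mR^p_\geqq$ has $O(N_p)$ facets in expectation. The usual dichotomic search therefore also solves only linearly many weighted sum problems. This remains true for correlated objectives, with a constant independent of the correlations (Theorem~\ref{thm:facets}).
\item The numbers $N_2,\ldots,N_p$ are, up to constants, the successive moments of one random variable (Theorem~\ref{thm:moment}). This gives $N_p\gtrsim N_2^{\,p-1}$ for every problem. It also leads to two-sided bounds that settle, up to constants and for exponentially large feasible sets, a question of \citet{GR} (Theorem~\ref{thm:width} and Corollary~\ref{cor}).
\end{itemize}

Section~\ref{sec:scheme} recalls the dichotomic scheme and the origin of its worst case. Earlier results on random objectives are reviewed in Section~\ref{sec:lit}. Section~\ref{sec:analysis} contains the probabilistic analysis, which is used in Section~\ref{sec:method} to define and analyse the new method. The number of nondominated extreme points is studied in Section~\ref{sec:number}.

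\section{The dichotomic scheme and its cost in the multi-objective case}\label{sec:scheme}

\subsection{The scheme in the weight set}

Let $W=\{\lambda\in\mR^p_\geqq:\sum_k\lambda_k=1\}$ be the closed weight set, a simplex of dimension $d$. The \emph{cell} of $x\in X$ is the polytope
$$W(x)=\{\lambda\in W:\lambda^TCx\leq\lambda^TCx'\text{ for all }x'\in X\}.$$
It has dimension $d$ if and only if $Cx\in Y_{SN1}$ \citep{PGE}. We call the extreme points of the cells \emph{extreme weights} and denote their set by $\Lambda$. Since $W(x)$ is a section of the inner normal cone of $\conv Y+\mR^p_\geqq$ at $Cx$, the extreme weights are the normalized inner normals of the facets of this polyhedron \citep[see also][]{HL}. In particular, each of them is an extreme point of a cell of dimension $d$.

For a $d$-dimensional polytope $B\subseteq W$ and $x\in S\subseteq X$, let
$$B_S(x)=\{\lambda\in B:\lambda^TCx\leq\lambda^TCx'\text{ for all }x'\in S\}.$$
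Algorithm~\ref{alg:dicho} states the dichotomic scheme on $B$, with a limit $K$ on the number of solutions. For $B=W$ and $K=\infty$ it is the dual Benson method \citep{ELS,BM}. Its correspondence with the search in the objective space is explained by \citet[Section~5.3]{PKL}.

\begin{algorithm}[h]
\caption{Algorithm {\tt Dichotomy}$(B,K)$}
\label{alg:dicho}
\begin{algorithmic}[1]
\STATE Let $S$ consist of an optimal solution for one extreme point of $B$
\WHILE{some $B_S(x)$, $x\in S$, has an unconfirmed extreme point $\lambda$}
\STATE Compute an optimal solution $x^*$ for the weight $\lambda$
\STATE If $\lambda^TCx^*=\lambda^TCx$, then confirm $\lambda$; otherwise add $x^*$ to $S$
\STATE If $|S|>K$, then stop and return {\tt overflow}
\ENDWHILE
\STATE Return $S$
\end{algorithmic}
\end{algorithm}

Proposition~\ref{prop:dicho} collects the standard properties of this scheme.

\begin{prop}\label{prop:dicho}
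Suppose that Algorithm~\ref{alg:dicho} returns a set $S$.
\begin{enumerate}
\item We have $B_S(x)=W(x)\cap B$ for all $x\in S$.
\item If $x'\in X$ and $W(x')\cap B$ has dimension $d$, then $Cx'=Cx$ for some $x\in S$.
\item If $B=W$, then $|S|+|\Lambda|$ weighted sum problems have been solved.
\end{enumerate}
\end{prop}

\begin{proof}
All extreme points of $B_S(x)$ are confirmed, so they belong to the convex set $W(x)$. This gives one inclusion in (1), and the other is immediate. The sets $B_S(x)$ cover $B$. In the situation of (2), one of them meets $W(x')$ in dimension $d$, and $\lambda^TC(x-x')$ vanishes on the intersection. Hence $Cx=Cx'$.

Each call adds a solution or confirms a weight. If $B=W$, a weight being confirmed is an extreme point of $B_S(x)$ that belongs to the subset $W(x)$, so it is in $\Lambda$. By (1) and (2), every weight of $\Lambda$ is eventually confirmed.
\end{proof}

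\subsection{Difficulty with four or more objectives}

The number of calls is thus governed by $|\Lambda|$. For $p\leq3$, Euler's relation gives $|\Lambda|=O(|Y_{SN1}|)$. The following example shows that this fails for $p\geq4$, and that randomness alone does not repair it.

\begin{ex}\label{ex:cyclic}
The cyclic polytope with vertices $y^i=(i,i^2,\ldots,i^p)^T$, $i=1,\ldots,m$, has $\Theta(m^{\lfloor p/2\rfloor})$ facets. Take its integer points as feasible solutions, and let $C\in\mR^{p\times p}$ have independent standard normal entries. The image of each facet has a positive inner normal with probability $2^{-p}$. Hence $\mE|\Lambda|=\Omega(m^{\lfloor p/2\rfloor})$, whereas $|Y_{SN1}|\leq m$.

Now fix an invertible realization $C_0$ for which $\Omega(m^{\lfloor p/2\rfloor})$ facets have a positive inner normal. The binary programme whose feasible solutions are the $m$ unit vectors, and whose objective matrix has the columns $C_0y^i$, has the same facets. Since the polytope is simplicial, they persist under small perturbations of the coefficients.
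\end{ex}

Consequently, neither the restriction to binary variables nor the condition on the means in Definition~\ref{def:gauss} can simply be dropped.

\section{Earlier results on random objectives}\label{sec:lit}

If $C$ has independent standard normal entries, then $\conv Y$ is linearly equivalent to a uniformly random projection of $\conv X$ \citep{BV}. Results on such projections, often called shadows, are therefore directly relevant.

\subsection{The results by \citet{BC}}

\citet{BC} study random two-dimensional shadows of a fixed polytope. By comparing the perimeter of the shadow with the lengths of its edges, they bound the expected number of vertices in terms of the diameter and the edge lengths of the polytope. For 0/1-polytopes they obtain $O(n)$ vertices. The case $p=2$ of Theorem~\ref{thm:width} is essentially their argument. A polygon has as many facets as vertices, so the main question of the present paper does not arise there.

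\subsection{The results by \citet{GR}}

\citet{GR} use random shadows to prove that the expected number of nondominated points is $\Omega(n^{p-1})$ for $X=\{0,1\}^n$, and they transfer this bound to particular problems. They ask for a technique that applies to all sufficiently large feasible sets. More specifically, they ask which subsets of $\{0,1\}^n$ of a given size minimize the expected number of vertices of a random shadow. Corollary~\ref{cor} determines the order of this minimum for sets of size $2^{\varepsilon n}$.

\subsection{Smoothed analysis and random polytopes}

Smoothed analysis gives the bound $O(n^{2(p-1)})$ on the expected number of nondominated points when the coefficients have bounded range and bounded densities \citep{MO,BR}. \citet{KN} give a polynomial bound for perturbed shadows of integral polytopes. These models are more general than ours. However, a bound in terms of $n$ does not compare the work with the output of the problem at hand, which can be much smaller.

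For a fixed polytope, \citet{AS} express the expected face numbers of a random shadow by internal and external angles. Their formulas give asymptotics for families whose angles are known, such as regular simplices. For independent uniform points in a convex body, \citet{barany} proves that all expected face numbers of the convex hull have the same order, and \citet{dwyer} constructs Voronoi diagrams of uniform points in a ball in linear expected time. Our results are analogues for the strongly dependent points $Cx$, $x\in X$. We are not aware of an earlier linear comparison of facets and vertices that covers all 0/1-polytopes, even for $p=4$.

\section{A new analysis of the weight set decomposition}\label{sec:analysis}

We compare both the output and the work with the sensitivity of a single-objective optimum to noise. Subsection~\ref{sub:small} shows that a sensitive optimum tends to have a small cell, and small cells must be numerous if they are to fill any volume. Subsection~\ref{sub:crowded} shows that many cells rarely come close together unless optima are sensitive.

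\subsection{Preliminaries}

A vector or matrix is called \emph{standard} if its entries are independent standard normal variables. We remove the means and replace each $x\in X$ by $(\sigma_1x_1,\ldots,\sigma_nx_n)$. From now on, $C$ is therefore standard and $X\subseteq\prod_i\{0,\sigma_i\}$. Every point of $X$ is a vertex of $P=\conv X$, and two further properties hold.
\begin{description}
\item[(P1)] $(x'-x)^T(x''-x)\geq0$ for all $x,x',x''\in X$.
\item[(P2)] An affine subspace of dimension $j$ contains at most $2^j$ points of $X$.
\end{description}
In (P1), every term of the scalar product is nonnegative. For (P2), the points of the subspace are determined by $j$ suitably chosen coordinates.

Lemma~\ref{lem:generic} excludes degenerate situations. In particular, no lexicographic optimization will be needed.

\begin{Lem}\label{lem:generic}
The following statements hold almost surely.
\begin{enumerate}
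\item $C$ is injective on $X$, and every nonzero $\lambda\in\mR^p$ has at most $2^d$ optimal solutions.
\item Every nonempty cell has dimension $d$.
\item If an extreme weight has support $J$, then the images of its optimal solutions under the submatrix $C_J$ of rows in $J$ span an affine space of dimension $|J|-1$.
\item No component of an extreme weight is a rational number in $(0,1)$.
\end{enumerate}
Statements (1)--(3) hold for every random matrix that has a density.
\end{Lem}

\begin{proof}
There are finitely many pairs $(J,L)$ in which $J$ is a nonempty set of objectives and $L$ is a subspace spanned by differences of points of $X$. Almost surely, $C_J$ has rank $\min(|J|,\dim L)$ on $L$ for all these pairs. In particular, $C$ is injective on $X$.

Let $\lambda\neq0$ have support $J$, and let $L$ be spanned by the differences of its optimal solutions. As $\lambda^TC$ vanishes on $L$, the rank of $C_J$ on $L$ is less than $|J|$. Hence $\dim L\leq|J|-1$ and $C_J$ is injective on $L$. Now (P2) gives (1).

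Suppose that $\lambda\in W(x)$. By injectivity, $C_Jx$ is a vertex of the convex hull of the images of the optimal solutions. There is thus a vector $\mu$, with support in $J$, such that $x$ is the unique optimum for $\lambda+\epsilon\mu$ when $\epsilon>0$ is small. This weight is nonnegative, and $x$ remains optimal in a neighbourhood of it. This proves (2).

If $\dim L\leq|J|-2$, there is a vector $\mu\neq0$ with support in $J$ such that $\sum_k\mu_k=0$ and $\mu^TC$ vanishes on $L$. Then $\lambda\pm\epsilon\mu\in W(x)$ for small $\epsilon$, so $\lambda$ is not extreme. This proves (3).

An extreme weight with support $J$ therefore spans the line $(C_JL)^\perp\subseteq\mR^J$ for some $L$ of dimension $|J|-1$. For fixed $(J,L)$ this line is uniformly distributed. If $|J|\geq2$, it almost surely lies in none of the hyperplanes $\lambda_k=a\sum_l\lambda_l$ with $k\in J$ and $a$ rational. If $|J|=1$, all components are $0$ or $1$. This proves (4).
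\end{proof}

In the following, $\xi$ is a standard vector, $\gamma$ is its distribution, $\Phi$ is the standard normal distribution function, and $|\cdot|$ is the Euclidean norm. We use the classical facts below, where $c_0\geq1$ is an absolute constant \citep[see][]{BLM,vershynin,prekopa}.
\begin{description}
\item[(G1)] (Concentration) If $f$ is 1-Lipschitz, then $f(\xi)$ has variance at most $1$, and $\mE e^{\theta(f(\xi)-\mE f(\xi))}\leq e^{\theta^2/2}$ for all $\theta\in\mR$. A one-sided deviation of at least $t$ from the mean thus has probability at most $e^{-t^2/2}$.
\item[(G2)] (Translation) We have $\gamma(A)^2\leq e^{|z|^2}\gamma(A+z)$ for measurable $A$ and all $z$. This is the Cauchy--Schwarz inequality for $\gamma(A)=\int_{A+z}e^{z^T\eta-|z|^2/2}\,d\gamma(\eta)$.
\item[(G3)] (Slepian) If $t_1,\ldots,t_m$ are unit vectors with nonnegative scalar products, then $\mP(t_i^T\xi\leq a\text{ for all }i)\geq\Phi(a)^m$ for all $a\in\mR$.
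\item[(G4)] (Sudakov) If $t_1,\ldots,t_m$ have pairwise distances at least $1$, then $\sqrt{\ln m}\leq c_0\,\mE\max_it_i^T\xi$.
\item[(G5)] (Dudley) If a continuous centred process $(Z_v)$ on the unit sphere of $\mR^m$ satisfies $\mE e^{\theta(Z_v-Z_{v'})}\leq e^{\theta^2|v-v'|^2/2}$ for all $\theta,v,v'$, then $\mE\max_vZ_v\leq c_0\sqrt m$.
\item[(G6)] (Pr\'ekopa) If $A$ is convex, then $z\mapsto\gamma(A+z)$ is log-concave.
\end{description}

Put $\omega=c_0\sqrt p$. Lemma~\ref{lem:sphere} allows us to replace a direction of the weight set chosen after seeing the data by a fixed direction. The symmetrization in its proof is due to \citet{schechtman}.

\begin{Lem}\label{lem:sphere}
Let $f:\mR^n\to\mR$ be 1-Lipschitz, let $\Gamma$ be a standard $n\times m$ matrix with $1\leq m\leq p$, and let $t\geq0$. If $\mP(\min_{|v|=1}f(\Gamma v)\leq0)\geq e^{-t^2/2}$, then $\mE f(\xi)\leq\omega+t$.
\end{Lem}

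\begin{proof}
For unit vectors $v,v'$, the vectors $a=(v+v')/2$ and $b=(v-v')/2$ are orthogonal, so $\Gamma a$ and $\Gamma b$ are independent. Given $\Gamma a$, the difference $f(\Gamma v)-f(\Gamma v')$ is distributed as $f(\Gamma a+|b|\xi)-f(\Gamma a-|b|\xi)$. This function of $\xi$ is odd, hence centred, and $|v-v'|$-Lipschitz. By (G1), we may apply (G5) to $Z_v=\mE f(\xi)-f(\Gamma v)$. It follows that $Z=\min_{|v|=1}f(\Gamma v)$ satisfies $\mE Z\geq\mE f(\xi)-\omega$.

Moreover, $Z$ is a 1-Lipschitz function of the entries of $\Gamma$. If $\mE Z>t$, then (G1) gives $\mP(Z\leq0)<e^{-t^2/2}$. Hence $\mE Z\leq t$.
\end{proof}

\subsection{Sensitive optima and small cells}\label{sub:small}

For $x\in X$, let $G(x)$ be the convex cone of cost vectors $g\in\mR^n$ for which $x$ minimizes $g^Tx$ over $X$. Almost every $g$ has a unique optimal solution, denoted by $x(g)$. For $R>0$ define
$$\pi_R(g,x)=\mP\big(g+R\xi\in G(x)\big).$$
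These numbers are positive and $\sum_{x\in X}\pi_R(g,x)=1$. If $g\in G(x)$, then $\pi_R(g,x)$ is nonincreasing in $R$, by convexity of $G(x)$.

Proposition~\ref{prop:fat} states that a solution which is likely to stay optimal in \emph{some} direction of the weight set also resists independent noise. It is the first use of (P1).

\begin{prop}\label{prop:fat}
There is a constant $\alpha\in(0,1)$, depending only on $p$, with the following property. Let $g\in G(x)$, let $R>0$, and let $\Gamma$ be a standard $n\times m$ matrix with $1\leq m\leq p$. If
$$\mP\big(g+2R\,\Gamma v\in G(x)\text{ for some unit vector }v\big)\geq\tfrac12,$$
then $\pi_R(g,x)\geq\alpha$.
\end{prop}

\begin{proof}
Let $T$ be the set of unit vectors $(x-x')/|x-x'|$ with $x'\in X\setminus\{x\}$. Their scalar products are nonnegative by (P1). For $t\in T$, put $b_t=-t^Tg/R\geq0$. Then $g+R\eta\in G(x)$ if and only if $t^T\eta\leq b_t$ for all $t\in T$.

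The function $f(\eta)=\max_{t\in T}(t^T\eta-b_t/2)$ is 1-Lipschitz, and the event in the statement is $\min_{|v|=1}f(\Gamma v)\leq0$. Since $1/2\geq e^{-2}$, Lemma~\ref{lem:sphere} gives $\mE f(\xi)\leq\omega+2$. Put $a=\omega+4$ and $A=\{\eta:f(\eta)\leq a\}$. Chebyshev's inequality gives $\gamma(A)\geq3/4$.

Let $T_0=\{t\in T:b_t\leq2a\}$, and let $T_1$ be a maximal subset of $T_0$ with pairwise distances at least $1$. If $T_1$ is nonempty, then $\mE\max_{t\in T_1}t^T\xi\leq\mE f(\xi)+a\leq2a$. By (G4), $|T_1|\leq\ell:=e^{4c_0^2a^2}$. Define
$$z=2a\sum_{t'\in T_1}t',\qquad\text{so that }|z|\leq2a\ell.$$
We have $t^Tz\geq0$ for all $t\in T$. If $t\in T_0$, then some $t'\in T_1$ satisfies $|t-t'|<1$, that is, $t^Tt'>1/2$. In this case $t^Tz\geq a$.

Let $\eta\in A$. For $t\in T_0$ we obtain $t^T(\eta-z)\leq b_t/2\leq b_t$. For $t\in T\setminus T_0$ we obtain $t^T(\eta-z)\leq b_t/2+a\leq b_t$. Hence $g+R(A-z)\subseteq G(x)$, and (G2) yields
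$$\pi_R(g,x)\geq\gamma(A-z)\geq\tfrac9{16}e^{-4a^2\ell^2}=:\alpha.\qedhere$$
\end{proof}

\begin{Def}
The \emph{noise radius} of a cost vector $g$ with a unique optimal solution is
$$\rho(g)=\sup\{R\in(0,1]:\pi_R(g,x(g))\geq\alpha\}.$$
We write $\rho$ for the random variable $\rho(g)$ with $g$ standard.
\end{Def}

We have $0<\rho(g)\leq1$, because $\pi_R(g,x(g))$ tends to $1$ as $R\to0$. The noise radius concerns random perturbations. It differs from the stability radius of sensitivity analysis, studied for random costs by \citet{friedlander}, which concerns the worst perturbation. Proposition~\ref{prop:lower} uses it to bound the output from below.

\begin{prop}\label{prop:lower}
For $2\leq q\leq p+1$ we have $\mE\rho^{-(q-1)}\lesssim N_q$.
\end{prop}

\begin{proof}
Let $C$ be a standard $q\times n$ matrix and let $f_0$ be the number of vertices of $\conv Y$. Every vertex is the unique minimizer of a linear form with no zero coefficient. It therefore becomes a nondominated extreme point after one of the $2^q$ sign changes of the objectives. By symmetry, as in \citet{BKST},
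\begin{equation}\label{eq:signs}
N_q\leq\mE f_0\leq2^qN_q.
\end{equation}

Let $\nu$ be the uniform probability measure on the unit sphere of $\mR^q$. The sphere is covered by the spherical cells $\{\lambda:C^T\lambda\in G(x)\}$. Almost surely they overlap only in null sets, and exactly $f_0$ of them have positive measure. If $\Sigma_\lambda$ denotes the spherical cell containing $\lambda$, then $f_0=\int\nu(\Sigma_\lambda)^{-1}d\nu(\lambda)$. By rotational invariance,
$$\mE f_0=\mE\big[\nu(\Sigma_{\lambda^0})^{-1}\big]$$
for any fixed unit vector $\lambda^0$.

Let the columns of $U$ be an orthonormal basis of $(\lambda^0)^\perp$. Then $g=C^T\lambda^0$ and $\Gamma=C^TU$ are independent and standard. Condition on $g$ and suppose that $\rho(g)\leq1/2$. For $R=2\rho(g)$ we have $\pi_R(g,x(g))<\alpha$. By Proposition~\ref{prop:fat}, with conditional probability at least $1/2$ the set
$$\{u\in\mR^{q-1}:g+\Gamma u\in G(x(g))\}$$
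has no point of norm $4\rho(g)$. This set is convex and contains $0$, so it then lies in the ball of radius $4\rho(g)$.

The displayed set describes the intersection of the convex cone over $\Sigma_{\lambda^0}$ with the hyperplane $\{\lambda^0+Uu\}$. If $\Sigma_{\lambda^0}$ contained a vector $\lambda\neq-\lambda^0$ with $\lambda^T\lambda^0\leq0$, this intersection would be unbounded. Apart possibly from $-\lambda^0$, the spherical cell thus lies within the angle $4\rho(g)$ of $\lambda^0$, and $\nu(\Sigma_{\lambda^0})\lesssim\rho(g)^{q-1}$. We obtain $\mE[\rho^{-(q-1)}1_{\{\rho\leq1/2\}}]\lesssim\mE f_0$. The event $\rho>1/2$ contributes at most $2^{q-1}\leq2^{q-1}\mE f_0$, and \eqref{eq:signs} concludes the proof.
\end{proof}

\subsection{Crowded parts of the weight set}\label{sub:crowded}

We fix the following constants, which depend only on $p$:
\begin{equation}\label{eq:constants}
K=\max\{2^d,\lceil3/\alpha^2\rceil\},\qquad\beta=\tfrac12\Phi(-1)^K,\qquad M=\omega+\sqrt{2K+2}+3.
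\end{equation}

Two propositions prepare the main estimate. The first shows that if a nearby weight can have an optimum outside a short list $H$, then independent noise also moves the optimum out of $H$. It is the second use of (P1).

\begin{prop}\label{prop:escape}
Let $g\in\mR^n$, $r>0$, $\tau\geq1$ and $H\subseteq X$ with $|H|\leq K$, and let $\Gamma$ be a standard $n\times d$ matrix. Suppose that, with probability at least $e^{-\tau^2}$, some solution outside $H$ is optimal for some cost vector $g+\Gamma u$ with $|u|\leq r$. Then
$$\mP\big(x(g+M\tau r\,\xi)\notin H\big)\geq\beta.$$
\end{prop}

\begin{proof}
We may assume that $H\neq\emptyset$. For $x'\in X\setminus H$ and $x\in H$, put $t_{x'x}=(x'-x)/|x'-x|$. For fixed $x'$ these vectors have nonnegative scalar products by (P1). Consider the 1-Lipschitz function
$$f(\eta)=\min_{x'\in X\setminus H}\ \max_{x\in H}\ t_{x'x}^T(g/r+\eta).$$

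Append an independent standard column $\xi'$ to $\Gamma$, and call the resulting matrix $\Gamma'$. Condition on a matrix $\Gamma$ for which some $x'\notin H$ is optimal for $g+\Gamma u$ with $|u|\leq r$. By (G3), with probability at least $2^{-K}$ we have $t_{x'x}^T\xi'\leq0$ for all $x\in H$. In that case the unit vector $v=(u/r,\sqrt{1-|u|^2/r^2})$ satisfies $f(\Gamma'v)\leq0$. Thus $\mP(\min_{|v|=1}f(\Gamma'v)\leq0)\geq e^{-K-\tau^2}$, and Lemma~\ref{lem:sphere} gives
$$\mE f(\xi)+2\leq\omega+\sqrt{2K+2\tau^2}+2\leq(M-1)\tau<\kappa,\qquad\text{where }\kappa=\sqrt{M^2\tau^2-1}.$$

The vector $M\tau\xi$ is distributed as $\xi_1+\kappa\xi_2$, with $\xi_1$ and $\xi_2$ independent and standard. By Chebyshev's inequality, $f(\xi_1)<\kappa$ with probability at least $3/4$. Condition on such a vector $\xi_1$, and let $x'$ attain the minimum in $f(\xi_1)$. By (G3), with probability at least $\Phi(-1)^K$ we have $t_{x'x}^T\xi_2\leq-1$ for all $x\in H$. Then $t_{x'x}^T(g/r+\xi_1+\kappa\xi_2)<0$ for all $x\in H$, so $x'$ is strictly better than every solution in $H$.
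\end{proof}

The second proposition provides a short list outside which an optimum is almost always sensitive.

\begin{prop}\label{prop:heavy}
Let $g\in\mR^n$ and $R\geq2s>0$, and put $H=\{x\in X:\pi_R(g,x)\geq\alpha^2/3\}$. Then $|H|\leq K$, and $g'=g+s\xi$ satisfies
$$\mP\big(x(g')\notin H\text{ and }\pi_R(g',x(g'))\geq\alpha\big)\leq Ke^{-R^2/(2s^2)}.$$
\end{prop}

\begin{proof}
The bound on $|H|$ follows from $\sum_x\pi_R(g,x)=1$. Put $\theta=R^2/(2s^2)\geq1$. For $x\notin H$, let $a_x=\pi_R(g,x)/\alpha^2<1/3$ and
$$A_x=\{\eta:\pi_R(g+s\eta,x)\geq\alpha\}.$$
This set is closed, and it is convex by (G6). If $\eta\in A_x$, then (G2) gives $\alpha^2\leq e^{s^2|\eta|^2/R^2}\pi_R(g,x)$, that is, $|\eta|^2/2\geq\theta\ln(1/a_x)$. A closed convex set at distance $h>0$ from the origin lies in a halfspace of Gaussian measure at most $e^{-h^2/2}$. Hence
$$\gamma(A_x)\leq a_x^\theta\leq a_xe^{1-\theta}.$$
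The event in the statement implies that $\xi\in A_x$ for some $x\notin H$. Its probability is thus at most $\alpha^{-2}e^{1-\theta}\leq Ke^{-\theta}$.
\end{proof}

Let $g\in\mR^n$ and $\Gamma\in\mR^{n\times d}$ be independent and standard. We denote by $\chi(r)$ the probability that more than $K$ solutions are each optimal for some cost vector $g+\Gamma u$ with $|u|\leq r$. Proposition~\ref{prop:main} is the main estimate of the paper.

\begin{prop}\label{prop:main}
For all $a>0$ and $j\in\{1,\ldots,p\}$,
$$\sum_{h\geq0}2^{hj}\chi(a2^{-h})\lesssim a^j\,\mE\rho^{-j}.$$
\end{prop}

\begin{proof}
Choose $M'\geq2$, depending only on $p$, with $Ke^{-M'^2/2}\leq\beta/2$. Fix $r>0$, and let $\psi(g)$ be the conditional probability, given $g$, of the event that defines $\chi(r)$. For an integer $\tau\geq1$, put $s=M\tau r$, $R=M's$ and $g'=g+s\xi$, with $\xi$ independent of $g$.

Condition on a vector $g$ with $\psi(g)\geq e^{-\tau^2}$, and take $H$ as in Proposition~\ref{prop:heavy}. Among more than $K$ solutions, one is outside $H$. Proposition~\ref{prop:escape} therefore shows that $x(g')\notin H$ with conditional probability at least $\beta$. Subtracting the bound of Proposition~\ref{prop:heavy}, we find that $\pi_R(g',x(g'))<\alpha$ with conditional probability at least $\beta/2$. Hence
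$$\mP\big(\psi(g)\geq e^{-\tau^2}\big)\leq\frac2\beta\,\mP\big(\pi_R(g',x(g'))<\alpha\big).$$

The vector $g''=g'/\sqrt{1+s^2}$ is standard and has the same optimal solution $x$ as $g'$. Since $G(x)$ is a cone, monotonicity in the radius gives
$$\pi_R(g',x)=\pi_{R/\sqrt{1+s^2}}(g'',x)\geq\pi_R(g'',x).$$
Thus $\pi_R(g',x)<\alpha$ implies $\rho(g'')\leq R$. Considering the least $\tau\geq1$ with $\psi(g)\geq e^{-\tau^2}$, we obtain
$$\chi(r)=\mE\psi(g)\leq\sum_{\tau\geq1}e^{-(\tau-1)^2}\mP\big(\psi(g)\geq e^{-\tau^2}\big)\leq\frac2\beta\sum_{\tau\geq1}e^{-(\tau-1)^2}\mP(\rho\leq MM'\tau r).$$

For every $b>0$, the sum of $2^{hj}$ over the integers $h\geq0$ with $\rho\leq b2^{-h}$ is at most $2(b/\rho)^j$. Taking $r=a2^{-h}$ and $b=MM'\tau a$ gives
$$\sum_{h\geq0}2^{hj}\chi(a2^{-h})\leq\frac4\beta(MM'a)^j\Big(\sum_{\tau\geq1}\tau^je^{-(\tau-1)^2}\Big)\mE\rho^{-j}.\qedhere$$
\end{proof}

\section{A new exact method}\label{sec:method}

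\subsection{Algorithm}

Proposition~\ref{prop:main} suggests using the dichotomic scheme only where few solutions compete, and halving the weight set elsewhere. Subdivisions of this kind are the quadtrees of computational geometry \citep[see, for example,][]{BEG}. The new point is the bound on their size.

A \emph{box of level $h\geq0$} is a set
$$B=\{\lambda\in W:a_k2^{-h}\leq\lambda_k\leq(a_k+1)2^{-h}\text{ for }k=1,\ldots,d\},$$
where the $a_k$ are nonnegative integers with $\sum_ka_k<2^h$. The last condition means that $B$ has dimension $d$. The only box of level $0$ is $W$. Halving the $d$ intervals divides a box into at most $2^d$ boxes of the next level, its \emph{children}. The \emph{inner walls} of $B$ are those hyperplanes $\lambda_k=a_k2^{-h}$ and $\lambda_k=(a_k+1)2^{-h}$ whose right-hand side lies in $(0,1)$.

Algorithm~\ref{alg:box} is started with $B=W$ and uses the constant $K$ of \eqref{eq:constants}. Line 5 avoids duplicates without consulting earlier output.

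\begin{algorithm}[h]
\caption{Algorithm {\tt Box\_Dichotomy}$(B)$}
\label{alg:box}
\begin{algorithmic}[1]
\IF{{\tt Dichotomy}$(B,K)$ returns {\tt overflow}}
\STATE Split $B$: call {\tt Box\_Dichotomy}$(B')$ for each child $B'$ of $B$
\ELSE
\STATE Let $S$ be the returned set
\STATE Output each $x\in S$ for which the lexicographically smallest point of $B_S(x)$ lies on no inner wall of $B$
\ENDIF
\end{algorithmic}
\end{algorithm}

Proposition~\ref{prop:correct} establishes correctness. Its proof only requires $K\geq2^d$.

\begin{prop}\label{prop:correct}
Almost surely, Algorithm~\ref{alg:box} terminates, and its output consists of exactly one solution for each point of $Y_{SN1}$.
\end{prop}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:generic}. A box is split only if it meets more than $K$ cells. The cells are closed, so every weight has a neighbourhood that meets at most $2^d\leq K$ of them. By compactness of $W$, sufficiently small boxes are never split, and the algorithm terminates.

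Call a visited box \emph{final} if it is not split. The final boxes cover $W$, and two of them can only meet on inner walls. Every solution returned by the solver has a nonempty cell, so its outcome is in $Y_{SN1}$ by Lemma~\ref{lem:generic}(2).

Let $Cx\in Y_{SN1}$, and let $\lambda^*$ be the lexicographically smallest point of $W(x)$. This is an extreme weight, so by Lemma~\ref{lem:generic}(4) it lies on no inner wall. It therefore belongs to exactly one final box $B$, and it is interior to $B$ relative to $W$. Hence $W(x)\cap B$ has dimension $d$. Proposition~\ref{prop:dicho} and the injectivity of $C$ show that $x\in S$ and $B_S(x)=W(x)\cap B$. Thus $x$ is output in $B$.

Conversely, suppose that $x$ is output in a final box $B'$. The lexicographically smallest point $\lambda'$ of $W(x)\cap B'$ is then interior to $B'$ relative to $W$. If $\lambda'\neq\lambda^*$, a small step from $\lambda'$ towards $\lambda^*$ gives a lexicographically smaller point of $W(x)\cap B'$. Therefore $\lambda'=\lambda^*$ and $B'=B$.
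\end{proof}

\subsection{Complexity of the algorithms}

\begin{thm}\label{thm:alg}
On every Gaussian instance, Algorithm~\ref{alg:box} has the following properties, with constants depending only on $p$.
\begin{enumerate}
\item In expectation, it solves $O(N_p)$ weighted sum problems and performs $O(nN_p)$ further operations.
\item It needs to store only the current box, $O(1)$ solutions and $O(1)$ further numbers.
\item The probability that it splits some box of level $h$ is $O(2^{-h}N_{p+1})$.
\end{enumerate}
\end{thm}

\begin{proof}
In one box, Algorithm~\ref{alg:dicho} handles at most $K$ sets $S$, and each $B_S(x)$ is defined by at most $K+2d$ inequalities in dimension $d$. A box therefore requires $O(1)$ calls, $O(n)$ operations to evaluate and write solutions, and $O(1)$ other operations. In a depth-first traversal, the next box can be computed from $(h,a_1,\ldots,a_d)$ in amortized constant time. This proves (2) and reduces (1) to counting boxes.

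Put $a=2p^{3/2}$ and consider a box $B$ of level $h$ with $2^h\geq a$. Fix $\bar\lambda\in B$ and let $\lambda^0=\bar\lambda/|\bar\lambda|$. We have $|\bar\lambda|\geq p^{-1/2}$, and every $\lambda\in B$ satisfies $|\lambda-\bar\lambda|\leq p2^{-h}\leq\frac12p^{-1/2}$. Hence $\lambda^T\lambda^0\geq\frac12p^{-1/2}$. If the columns of $U$ are an orthonormal basis of $(\lambda^0)^\perp$, then $\lambda$ is a positive multiple of $\lambda^0+Uu$ for some $u$ with $|u|\leq a2^{-h}$. Since $C^T\lambda^0$ and $C^TU$ are independent and standard, $B$ is split with probability at most $\chi(a2^{-h})$.

There are at most $2^{hd}$ boxes of level $h$, and only $O(1)$ boxes have $2^h<a$. Every visited box other than $W$ is a child of a split box. Propositions~\ref{prop:main} and~\ref{prop:lower} now bound the expected number of visited boxes by a constant times
\begin{equation}\label{eq:boxes}
1+\sum_{h\geq0}2^{hd}\chi(a2^{-h})\lesssim\mE\rho^{-d}\lesssim N_p.
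\end{equation}
This proves (1). The same propositions, with $j=p$ and $q=p+1$, give
$$2^{hd}\chi(a2^{-h})\lesssim2^{-h}\mE\rho^{-p}\lesssim2^{-h}N_{p+1}.$$
This proves (3) for $2^h\geq a$, and the remaining levels are covered by the constant.
\end{proof}

For equal variances, Corollary~\ref{cor} below gives $N_{p+1}\lesssim n^p$. Boxes of the same level can be processed simultaneously. The algorithm then needs only $O(\log n)$ parallel rounds of calls, in expectation and with probability $1-O(1/n)$.

The subdivision also bounds the cost of the existing methods, whatever order they use to explore the weights. In Theorem~\ref{thm:facets}, multiplication by $A$ introduces an arbitrary nonsingular covariance between the objectives.

\begin{thm}\label{thm:facets}
Consider a Gaussian instance with objective matrix $C$.
\begin{enumerate}
\item If $\dim P\geq p$, then the expected number of $j$-dimensional faces of $\conv Y$ is $\asymp N_p$ for each $j=0,\ldots,p-1$.
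\item Let $A\in\mR^{p\times p}$ be invertible. The instance with objective matrix $AC$ satisfies
$$\mE|\Lambda|\lesssim\mE|Y_{SN1}|,$$
with a constant independent of $A$. On this instance, {\tt Dichotomy}$(W,\infty)$ solves $O(\mE|Y_{SN1}|)$ weighted sum problems in expectation.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with the matrix $C$ itself. An extreme point of a cell $W(x)$ lies on no inner wall. As in the proof of Proposition~\ref{prop:correct}, it is an extreme point of $B_S(x)$ for some final box $B$ with $x\in S$. Each box has $O(1)$ such points, so \eqref{eq:boxes} gives $\mE|\Lambda|\lesssim N_p$.

For $1\leq j\leq p$, let $D$ be a standard $j\times n$ matrix, and let $v_j$ be the expected number of vertices of $\conv(DX)$. Call a unit vector $\lambda\in\mR^j$ \emph{critical} if the points of $DX$ that minimize $\lambda^Ty$ span an affine space of dimension $j-1$. Let $F_j$ be the expected number of critical vectors. By rotational invariance, a fixed open cone of spherical measure $\nu_0$ contains $\nu_0F_j$ critical vectors in expectation. Positive critical vectors are multiples of extreme weights. For $j\geq2$, the first paragraph applied with $j$ objectives therefore gives
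\begin{equation}\label{eq:critical}
F_j\lesssim N_j\leq v_j.
\end{equation}
For $j=1$ we have $F_1=v_1=2$.

If $\dim P\geq p$, then $F_p$ is the expected number of facets of $\conv Y$. Each facet has at most $2^d$ vertices by Lemma~\ref{lem:generic}(1), and hence $O(1)$ faces. Conversely, each vertex lies in a face of dimension $j$, and such a face has at most $2^d$ vertices. Statement (1) now follows from \eqref{eq:signs} and \eqref{eq:critical}.

For (2), fix a set $J$ of $j\geq1$ objectives. The submatrix $(AC)_J$ is distributed as $A'D$ for an invertible $j\times j$ matrix $A'$. The map $\lambda\mapsto A'^T\lambda$ sends the positive weights to an open cone, whose spherical measure we denote by $\nu_J$. By Lemma~\ref{lem:generic}(3), the expected number of extreme weights with support $J$ is at most $\nu_JF_j$.

Choose an interior point in the spherical cell of each vertex of $\conv(DX)$, and apply an independent uniform rotation to $D$. The distribution of $D$ is unchanged, and each chosen point falls in the cone with probability $\nu_J$. In expectation, at least $\nu_Jv_j$ solutions are thus the unique optimum for a nonnegative weight with support $J$. Their outcomes are distinct points of $Y_{SN1}$. Hence $\nu_JF_j\lesssim\nu_Jv_j\leq\mE|Y_{SN1}|$, and summing over $J$ gives the inequality in (2). Finally, the number of calls is $|Y_{SN1}|+|\Lambda|$ by Proposition~\ref{prop:dicho} and Lemma~\ref{lem:generic}(1)--(2).
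\end{proof}

\section{The number of nondominated extreme points}\label{sec:number}

The preceding estimates bound the output from both sides. They therefore relate the instances with different numbers of objectives on the same feasible set.

\begin{thm}\label{thm:moment}
For $2\leq q\leq p$ we have $N_q\asymp\mE\rho^{-(q-1)}$. Consequently,
$$N_q\lesssim N_p^{(q-1)/(p-1)},\qquad\text{and in particular}\qquad N_p\gtrsim N_2^{\,p-1}.$$
\end{thm}

\begin{proof}
One inequality is Proposition~\ref{prop:lower}. For the other, run Algorithm~\ref{alg:box} with $q$ objectives and the same constant $K$. Deleting columns of $\Gamma$ can only decrease the probability that defines $\chi$. As in the proof of Theorem~\ref{thm:alg}, a box of level $h$ with $2^h\geq a=2p^{3/2}$ is thus split with probability at most $\chi(a2^{-h})$. There are at most $2^{h(q-1)}$ boxes of level $h$, and each final box outputs at most $K$ solutions. Proposition~\ref{prop:main} with $j=q-1$ gives $N_q\lesssim\mE\rho^{-(q-1)}$. The consequences follow from Jensen's inequality.
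\end{proof}

The second algorithm of \citet{PKL} is initialized by solving all subproblems with fewer than $p$ objectives. By Theorems~\ref{thm:facets} and~\ref{thm:moment}, dichotomic search solves these subproblems with only $O(N_p^{1-1/(p-1)})$ calls in expectation. This agrees qualitatively with the decreasing share of the initialization in their experiments.

We next derive explicit bounds. Let $w=\mE\max_{x\in X}\xi^Tx$ be the Gaussian width of $P$, and let $\delta$ and $\Delta$ be the smallest and the largest length of an edge of $P$.

\begin{thm}\label{thm:width}
Every Gaussian instance satisfies $(w/\Delta)^{p-1}\lesssim N_p\lesssim(w/\delta)^{p-1}$.
\end{thm}

\begin{proof}
For a face $F$ of $P$ and a vertex $x$ of $F$, let ${\rm ext}(F)$ be the normalized external angle of $P$ at $F$, and let ${\rm int}(x,F)$ be the normalized internal angle of $F$ at $x$, with ${\rm int}(x,\{x\})=1$. For $q<\dim P$, the formula of \citet{AS} states that the expected number of vertices of a uniformly random $q$-dimensional projection of $P$ is
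\begin{equation}\label{eq:AS}
2\sum_{s\geq0}\ \sum_{\dim F=q-1-2s}{\rm ext}(F)\sum_{x\text{ vertex of }F}{\rm int}(x,F).
\end{equation}
By \eqref{eq:signs}, this number is $\asymp N_q$. We also use the intrinsic volumes $V_j=\sum_{\dim F=j}{\rm ext}(F)\vol_j(F)$. They satisfy $V_0=1$, $V_1=\sqrt{2\pi}\,w$ and $V_j\leq V_1^j/j!$ \citep{SW,mcmullen}.

For the lower bound, suppose first that $\dim P\leq2$. Then $P$ has at most four vertices, so $w/\Delta$ is bounded and $N_p\geq1$ suffices. Otherwise, for $q=2$ the expression \eqref{eq:AS} equals $2\sum_{\dim F=1}{\rm ext}(F)\geq2V_1/\Delta$. Hence $N_2\gtrsim w/\Delta$, and Theorem~\ref{thm:moment} applies.

For the upper bound, the two ends of an edge show that $w\geq\delta/\sqrt{2\pi}$. If $\dim P\leq p$, then $N_p\leq2^p$ by (P2), which suffices. Otherwise, let $F$ be a face of dimension $j\in\{1,\ldots,d\}$ and let $x$ be a vertex of $F$. By Carath\'eodory's theorem, each vector $y$ of the cone generated by $F-x$ is a combination $\sum_ia_it_i$, with $a_i\geq0$, of at most $j$ unit edge directions at $x$. Property (P1) gives
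$$|y|^2\geq\sum_ia_i^2\geq\frac1j\Big(\sum_ia_i\Big)^2.$$
Since $x+\delta t_i\in F$ for all $i$, it follows that $x+y\in F$ whenever $|y|\leq\delta/\sqrt j$. Therefore ${\rm int}(x,F)\lesssim\vol_j(F)/\delta^j$. As $F$ has at most $2^j$ vertices, \eqref{eq:AS} yields
$$N_p\lesssim\sum_{j=0}^dV_j/\delta^j\lesssim(w/\delta)^d.\qedhere$$
\end{proof}

Corollary~\ref{cor} shows that both bounds are attained. Its last statement concerns the question of \citet{GR}. By \eqref{eq:signs}, it applies equally to the number of vertices of a random shadow.

\begin{cor}\label{cor}
Suppose that all variances are equal.
\begin{enumerate}
\item The maximum of $N_p$ over all $X\subseteq\{0,1\}^n$ is $\asymp n^{p-1}$.
\item If $X$ is the set of bases of a matroid, then $N_p\asymp w^{p-1}$, where $w$ is computed for unit variances. For spanning trees of the complete graph on $m\geq3$ vertices, $N_p\asymp(m\sqrt{\ln m})^{p-1}$.
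\item For fixed $\varepsilon\in(0,1)$, the minimum of $N_p$ over all $X\subseteq\{0,1\}^n$ with $|X|\geq2^{\varepsilon n}$ is $\Theta(n^{(p-1)/2})$, with constants depending on $p$ and $\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
We may take $\sigma_i=1$, and we apply Theorem~\ref{thm:width} in each case.
\begin{enumerate}
\item We always have $\delta\geq1$ and $w\leq n/\sqrt{2\pi}$. For the cube, $\Delta=1$ and $w=n/\sqrt{2\pi}$.
\item All edges of a matroid base polytope have length $\sqrt2$ \citep{GGMS}. There are $m^{m-2}$ spanning trees, each of norm $\sqrt{m-1}$, so $w\leq m\sqrt{2\ln m}$. Joining each vertex $i\geq2$ to its best neighbour among $1,\ldots,i-1$ and using (G4) gives $w\gtrsim m\sqrt{\ln m}$.
\item By the Sauer--Shelah lemma, a set with more than $\sum_{i<m}\binom ni$ points projects onto the full cube on some $m$ coordinates. We may take $m\geq\varepsilon'n$, with $\varepsilon'>0$ depending only on $\varepsilon$. Jensen's inequality in the other coordinates gives $w\geq m/\sqrt{2\pi}$. Since $\Delta\leq\sqrt n$, the lower bound follows. Conversely, the Gilbert--Varshamov bound provides, for large $n$, a set of at least $2^{\varepsilon n}$ points with pairwise Hamming distances at least $\varepsilon''n$, where $\varepsilon''>0$ depends only on $\varepsilon$. For this set, $\delta\geq\sqrt{\varepsilon''n}$ and $w\leq n$.\qedhere
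\end{enumerate}
\end{proof}

\section{Conclusion}

We have shown that the growth of the exponent with the number of objectives, which determines the worst case of dichotomic search, disappears on Gaussian instances of every binary programme. The usual scheme solves linearly many weighted sum problems in expectation, and a subdivision of the weight set makes the whole computation linear in the expected output. The same analysis gives sharp bounds on the number of nondominated extreme points.

The results compare expectations, and the constants obtained from the proofs are very large. An implementation should use a small threshold $K$, which is always correct for $K\geq2^{p-1}$; we have not tested this numerically. The instances of \citet{PKL} have coefficients from bounded ranges, so they motivate our theorems but are not covered by them. It remains open whether a linear bound holds for such distributions, and whether it holds with high probability for individual instances.

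\end{document}
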